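# A Short Convergence Proof, with Corrected Hypotheses, for a Smoothing Trust Region Method for NCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary convergence proof for the smoothing trust region method of Wang, Ma and Li for nonlinear complementarity problems. Three counterexamples show that their global and local theorems are false as printed, so we prove corrected statements. An accumulation point is stationary if the trial steps taken near it are bounded. At an accumulation point satisfying the usual nonsingularity assumption, the iterates converge Q-superlinearly if and only if they are bounded and the radii do not tend to zero. For a locally Lipschitz Jacobian the order is then $\min\{p,2\}$, where $p$ is the exponent of the generalized Fischer-Burmeister function. Keeping the radius between two positive bounds removes the need for any assumption on the steps, iterates or radii.

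*Mathematics subject classification:* 90C33, 90C30.

*Key words:* Nonlinear complementarity problem, Smoothing method, Trust region method, Global convergence, Superlinear convergence, Counterexample.

## 1. Introduction

Given a continuously differentiable map $F:R^n\to R^n$, the nonlinear complementarity problem NCP($F$) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1.1}$$

Smoothing methods rewrite (1.1) as a nonsmooth equation $\Phi(x)=0$ and take Newton-type steps for smooth approximations $\Phi_\mu$ while reducing $\mu$. Chen, Qi and Sun [1] obtained superlinear convergence by keeping the Jacobian of $\Phi_\mu$ close to a generalized Jacobian of $\Phi$. Kanzow and Pieper [6] adapted this approach to general NCPs. Trust region methods were given by Jiang, Fukushima, Qi and Sun [5] without smoothing, and by Yang and Qi [12] with smoothing for $P_0$-functions.

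Wang, Ma and Li [11] combined a smoothed $p$-norm Fischer-Burmeister function with the trust region and line search technique of Nocedal and Yuan [7]. Their Theorem 4.1 asserts that every accumulation point is stationary for $\theta=\frac12\|\Phi\|^2$. Their Theorem 5.1 asserts Q-superlinear convergence to any regular accumulation point (defined in Section 2), with a Q-quadratic rate if the Jacobian of $F$ is locally Lipschitz. We know of no other analysis of this algorithm.

Our purpose is to simplify that analysis. We do not prove the two statements word for word, because they fail in three ways.

- The radius has no upper bound, and an accumulation point, even a regular one, can be nonstationary (Example 6.1). The proof of [11, Theorem 4.1] treats $x^k$ and $x^{k+1}$ as if they had the same limit along a subsequence.
- The radius can tend to zero, and convergence to a regular solution can be merely linear (Example 6.2). The inequality $\Delta_k\ge\Delta_{\min}$ used in [11, Lemma 5.4] is not enforced by the algorithm.
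- For $1<p<2$ the order can be exactly $p$ (Example 6.3). The strong semismoothness claimed in [11, Lemma 5.1(ii)] fails in this range.

For the unmodified algorithm we prove stationarity when the nearby trial steps are bounded (Theorem 4.1). We also determine exactly which runs converge superlinearly to a regular point (Theorem 5.1). If the radius is kept between two positive bounds, all the conclusions of [11] follow under the original assumptions on $F$, with order $\min\{p,2\}$ in place of $2$ (Corollary 5.1).

Three observations shorten the proof.

- The quantity $\|\Phi_{\mu_k}(x^k)\|+\sqrt n\,\mu_k$, shown in [11, Lemma 4.2] to decrease at some iterations, decreases at all of them. The index sets and level set estimates of [11] become unnecessary.
- Viewing $\mu$ as a variable, as Qi, Sun and Zhou [8] do, reduces the Newton estimate to Euler's identity. The estimate of the distance between Jacobians in [11, Proposition 2.1] is not needed.
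- Near a regular solution, $\mu_k=O(\|\Phi(x^k)\|^2)$ holds at all late iterations, so the local proof need not track when $\mu_k$ is updated.

The path length argument in Section 4 adapts a classical one; see [3, Theorem 6.4.6], and [10] for a recent study of radius rules. The Newton estimate follows the pattern of Qi and Sun [9]. Beyond elementary analysis, our convergence proofs quote only Clarke's chain rule.

Section 2 treats the smoothing function and Section 3 recalls the algorithm. Sections 4 and 5 contain the convergence proofs, Section 6 gives the counterexamples, and Section 7 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $JG$ is the Jacobian of $G$, and $u^i$ is the $i$-th coordinate vector. We fix $p\in(1,\infty)$ and put $\kappa=\sqrt n$ and $\omega=\min\{p,2\}$.

## 2. Reformulation and Preliminaries

For $z\in R^3$ let $\psi(z)=\|z\|_p-z_1-z_2$. This function is convex, Lipschitz and positively homogeneous. Away from the origin it is continuously differentiable, and its gradient is locally Hölder with exponent $\omega-1$, because the partial derivatives of $\|z\|_p$ are $\operatorname{sgn}(z_j)|z_j|^{p-1}/\|z\|_p^{p-1}$.

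The generalized Fischer-Burmeister function is $\phi(a,b)=\psi(a,b,0)$. Define

$$\Phi_{\mu,i}(x)=\psi(x_i,F_i(x),\mu),\qquad \theta_\mu(x)=\tfrac12\|\Phi_\mu(x)\|^2, \tag{2.1}$$

and omit the subscript $\mu$ when $\mu=0$. The zeros of $\Phi$ are the solutions of (1.1). The triangle inequality gives

$$\|\Phi_\mu(x)-\Phi_{\mu'}(x)\|\le\kappa|\mu-\mu'|. \tag{2.2}$$

If $z=(x_i,F_i(x),\mu)\ne0$, then

$$\nabla\Phi_{\mu,i}(x)=\partial_1\psi(z)\,u^i+\partial_2\psi(z)\,\nabla F_i(x). \tag{2.3}$$

The set $\partial_C\Phi(x)$ consists of the matrices whose $i$-th row lies in the Clarke subdifferential $\partial\Phi_i(x)$ for each $i$. The chain rule for a finite convex function of a $C^1$ map [2, Theorem 2.3.10] gives

$$\partial\Phi_i(x)=\{v_1u^i+v_2\nabla F_i(x):\ v\in\partial\phi(x_i,F_i(x))\}. \tag{2.4}$$

We call $x$ *regular* if every matrix in $\partial_C\Phi(x)$ is nonsingular. This is the nonsingularity assumption of [11].

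The first lemma extends the familiar smoothness of the Fischer-Burmeister merit function [4].

**Lemma 2.1.** *The function $(x,\mu)\mapsto\theta_\mu(x)$ is continuously differentiable. The matrices $J\Phi_\mu(x)$ are bounded for $x$ in a bounded set, uniformly in $\mu>0$.*

*Proof.* The gradient of $\psi$ is bounded and $\psi(z)=O(\|z\|)$. Hence $\psi^2$ has derivative zero at the origin, and its gradient $2\psi\nabla\psi$ tends to zero there. So $\psi^2$ is $C^1$. The second claim follows from (2.3). □

**Lemma 2.2.** *Let $x^*$ be regular.*

(i) *There is $C>0$ such that $J\Phi_\mu(x)$ is nonsingular and $\|J\Phi_\mu(x)^{-1}\|\le C$ for all $x$ near $x^*$ and all small $\mu>0$.*

(ii) *Suppose also that $\Phi(x^*)=0$, and write $e=x-x^*$. As $x\to x^*$ and $\mu\downarrow0$,*

$$\Phi_\mu(x)=J\Phi_\mu(x)e+o(\|e\|)+O(\mu). \tag{2.5}$$

*If $JF$ is locally Lipschitz, $o(\|e\|)$ can be replaced by $O(\|e\|^\omega)$. In either case, $\|e\|\le2C\|\Phi(x)\|$ for $x$ near $x^*$.*

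*Proof.* For each $i$ put $z=(x_i,F_i(x),\mu)$ and $z^*=(x_i^*,F_i(x^*),0)$.

(i) As $z\to z^*$, every limit point of $\nabla\psi(z)$ is a subgradient of $\psi$ at $z^*$, so its first two entries form a subgradient of $\phi$. By (2.3) and (2.4), every limit point of the bounded family $J\Phi_\mu(x)$ lies in $\partial_C\Phi(x^*)$ and is nonsingular. Compactness gives (i).

(ii) We have

$$\psi(z)=\nabla\psi(z)^T(z-z^*)+o(\|z-z^*\|).$$

If $z^*=0$, this is Euler's identity, with zero remainder. Otherwise it holds because $\psi(z^*)=0$ and $\psi$ is $C^1$ near $z^*$. Substituting

$$z-z^*=\big(e_i,\ \nabla F_i(x)^Te+o(\|e\|),\ \mu\big)$$

gives (2.5). If $JF$ is locally Lipschitz, the two remainders are $O(\|z-z^*\|^\omega)$ and $O(\|e\|^2)$.

Finally, (i) and (2.5) give $\|e\|\le C\|\Phi_\mu(x)\|+\frac12\|e\|+O(\mu)$ near $(x^*,0)$. Let $\mu\downarrow0$. □

## 3. Algorithm

At an iterate $x^k$ with smoothing parameter $\mu_k>0$, write

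$$J_k=J\Phi_{\mu_k}(x^k),\qquad B_k=J_k^TJ_k,\qquad g_k=J_k^T\Phi_{\mu_k}(x^k)=\nabla\theta_{\mu_k}(x^k).$$

A trial step $d^k$ has predicted reduction $P_k$ and reduction ratio $r_k$, where

$$P_k=\theta_{\mu_k}(x^k)-\tfrac12\|\Phi_{\mu_k}(x^k)+J_kd^k\|^2,\qquad r_k=\frac{\theta_{\mu_k}(x^k)-\theta_{\mu_k}(x^k+d^k)}{P_k}. \tag{3.1}$$

**Algorithm 3.1** (Wang, Ma and Li [11]).

**Step 0.** Fix $\lambda,\eta,\alpha\in(0,1)$, $\sigma\in(0,\frac12)$, $\tau,\nu>0$, $0<\eta_1<\eta_2<1$, $0<\alpha_1<1<\alpha_2$ and $\Delta_0>\Delta_{\min}\ge0$. Given $x^0$, put $\beta_0=\|\Phi(x^0)\|$ and $\mu_0=\alpha\beta_0/(2\kappa)$. Perform Steps 1–4 for $k=0,1,\dots$

**Step 1.** Stop if $\nabla\theta(x^k)=0$. Otherwise compute $d^k$ by Algorithm 3.2.

**Step 2.** If $r_k\ge\eta_1$, the iteration is *successful* and $t_k=1$. Otherwise $t_k$ is the largest $t\in\{1,\lambda,\lambda^2,\dots\}$ with

$$\theta_{\mu_k}(x^k+td^k)\le\theta_{\mu_k}(x^k)+\sigma t\,g_k^Td^k. \tag{3.2}$$

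Put $x^{k+1}=x^k+t_kd^k$.

**Step 3.** Put

$$\Delta_{k+1}=\begin{cases}\alpha_1\Delta_k,& r_k<\eta_1,\\ \max\{\Delta_{\min},\Delta_k\},&\eta_1\le r_k<\eta_2,\\ \max\{\Delta_{\min},\alpha_2\Delta_k\},& r_k\ge\eta_2.\end{cases} \tag{3.3}$$

**Step 4.** If

$$\|\Phi(x^{k+1})\|\le\max\{\eta\beta_k,\ \alpha^{-1}\|\Phi(x^{k+1})-\Phi_{\mu_k}(x^{k+1})\|\}, \tag{3.4}$$

put $\beta_{k+1}=\|\Phi(x^{k+1})\|$ and choose

$$0<\mu_{k+1}\le\min\Big\{\frac{\mu_k}2,\ \frac{\alpha\beta_{k+1}}{2\kappa},\ \frac{\beta_{k+1}^2}2,\ \hat\xi(x^{k+1},\nu\beta_{k+1})\Big\}. \tag{3.5}$$

If (3.4) fails, put $\beta_{k+1}=\beta_k$ and test whether

$$\|\nabla\theta_{\mu_k}(x^{k+1})\|\le\tau\mu_k. \tag{3.6}$$

If so, choose $0<\mu_{k+1}\le\min\{\mu_k/2,\ (\|\Phi_{\mu_k}(x^k)\|-\|\Phi_{\mu_k}(x^{k+1})\|)/\kappa\}$. If both tests fail, put $\mu_{k+1}=\mu_k$.

Here $\hat\xi(x,\delta)>0$ is the explicit threshold in [11, (2.9)]. It plays no part in our convergence proofs.

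**Algorithm 3.2** (Nocedal and Yuan [7], as used in [11]). Constants $\gamma>1$ and $\epsilon_0>0$ are given.

**Step 1.** Take $\ell=0$ if $B_k$ is nonsingular. Otherwise take any $\ell\in(0,\ \|B_k\|+(1+\epsilon_0)\|g_k\|/\Delta_k]$.

**Step 2.** Put $A=B_k+\ell I$ and $d=-A^{-1}g_k$. If $\|d\|\le\Delta_k$, return $d^k=d$. Otherwise increase $\ell$ by

$$\frac{\|d\|^2}{d^TA^{-1}d}\cdot\frac{\gamma\|d\|-\Delta_k}{\Delta_k}$$

and repeat this step.

As in [11], we consider infinite runs. In particular $g_k\ne0$, since otherwise $r_k$ is undefined.

The *safeguarded variant* fixes $0<\Delta_{\min}<\Delta_0\le\Delta_{\max}<\infty$ and projects the value (3.3) onto $[\Delta_{\min},\Delta_{\max}]$. Both versions satisfy

$$r_k\ge\eta_1\quad\Longrightarrow\quad\Delta_{k+1}\ge\Delta_k, \tag{3.7}$$

and the results below apply to both unless one is specified.

The descent estimate in the next lemma is essentially due to [7]. It also shows that the line search terminates.

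**Lemma 3.1.** *Algorithm 3.2 terminates, and with $\Gamma=1+\max\{\gamma,\epsilon_0\}$,*

$$-g_k^Td^k\ \ge\ P_k\ \ge\ \frac{\|g_k\|^2}{4\|B_k\|+2\Gamma\|g_k\|/\Delta_k}. \tag{3.8}$$

*If $J_k$ is nonsingular and $s^k=-J_k^{-1}\Phi_{\mu_k}(x^k)$, then $\|d^k\|\le\|s^k\|$, and $d^k=s^k$ whenever $\|s^k\|\le\Delta_k$.*

*Proof.* We omit the index $k$. Before an increase of $\ell$ we have $\|d\|>\Delta$, so $\ell\le\|g\|/\Delta$. The increase is at most $\gamma\|g\|/\Delta$, because

$$\|d\|^4\le(d^TAd)(d^TA^{-1}d)\le\|g\|\,\|d\|\,d^TA^{-1}d.$$

Thus $\ell\le\|B\|+\Gamma\|g\|/\Delta$ throughout. Each increase is at least $\gamma-1$ times the least eigenvalue of the initial $A$, so the loop ends.

Now (3.8) follows from $P=-g^Td-\frac12d^TBd$, from $0\le d^TBd\le d^TAd=-g^Td$, and from $-g^Td\ge\|g\|^2/\|A\|$. The last claims hold because $\ell=0$ gives $d=s$, and $\|d\|$ decreases as $\ell$ grows. □

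## 4. Global Convergence

Put

$$W_k=\|\Phi_{\mu_k}(x^k)\|+\kappa\mu_k,\qquad D_k=\theta_{\mu_k}(x^k)-\theta_{\mu_k}(x^{k+1}).$$

By (2.2), $\|\Phi(x^k)\|\le W_k$. By Step 2 of Algorithm 3.1 and (3.8),

$$D_k\ge\min\{\eta_1,\sigma\}\,t_kP_k>0. \tag{4.1}$$

**Lemma 4.1.** *The sequence $\{W_k\}$ decreases, and $\sum_kD_k\le W_0^2$.*

*Proof.* Since $\mu_{k+1}\le\mu_k$, (2.2) gives $W_{k+1}\le\|\Phi_{\mu_k}(x^{k+1})\|+\kappa\mu_k$. Hence

$$W_k-W_{k+1}\ge\|\Phi_{\mu_k}(x^k)\|-\|\Phi_{\mu_k}(x^{k+1})\|\ge D_k/W_k>0.$$

Now sum the inequalities $D_k\le W_0(W_k-W_{k+1})$. □

**Theorem 4.1.** *Let $x^*$ be an accumulation point of $\{x^k\}$, and assume that*

**(B)** *the set $\{d^k:x^k\in U\}$ is bounded for some neighborhood $U$ of $x^*$.*

*Then $\mu_k\to0$ and $\nabla\theta(x^*)=0$.*

*Proof.* Let $\mu_*=\lim\mu_k$, and suppose that $\nabla\theta_{\mu_*}(x^*)\ne0$. By Lemma 2.1 and (B), there are a ball $U$ centered at $x^*$ and an index $k_0$ such that, on

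$$K=\{k\ge k_0:\ x^k\in U\},$$

$\|g_k\|$ is bounded away from zero while $\|B_k\|$ and $\|d^k\|$ are bounded. Put $h_k=\min\{\Delta_k,1\}$. By (3.8), there are $c,L>0$ with

$$\|d^k\|\le Lh_k,\qquad -g_k^Td^k\ge P_k\ge c\,h_k\qquad(k\in K). \tag{4.2}$$

Since $\nabla\theta_\mu(x)$ is uniformly continuous on compact sets of pairs $(x,\mu)$,

$$\theta_{\mu_k}(x^k+td^k)-\theta_{\mu_k}(x^k)=t\,g_k^Td^k+o(th_k)\quad\text{as }th_k\to0, \tag{4.3}$$

uniformly in $k\in K$ and $t\in(0,1]$.

By (4.2) and (4.3), test (3.2) holds for all $t$ below a threshold independent of $k\in K$. So $t_k$ is bounded away from zero on $K$, and (4.1), (4.2) and Lemma 4.1 give

$$\sum_{k\in K}h_k<\infty.$$

Choose $k\in K$ for which $\|x^k-x^*\|+L\sum_{j\in K,\,j\ge k}h_j$ is less than the radius of $U$. By induction, all later iterates lie in $U$. Thus $K$ contains all large indices, and $\Delta_k\to0$.

Now (4.3) with $t=1$, together with $P_k=-g_k^Td^k+O(h_k^2)$ and (4.2), gives $r_k\to1$. By (3.7) the positive radii are eventually nondecreasing, a contradiction. Hence $\nabla\theta_{\mu_*}(x^*)=0$.

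It remains to show that $\mu_*=0$. Along indices with $x^{k+1}\to x^*$, Lemma 2.1 gives $\nabla\theta_{\mu_k}(x^{k+1})\to0$. If $\mu_*>0$, then (3.6) holds infinitely often. Each time $\mu_{k+1}\le\mu_k/2$, which is impossible. □

Condition (B) holds whenever the radii are bounded. For bounded iterates we have the following conclusion without it.

**Corollary 4.1.** *If $\{x^k\}$ is bounded, then $\mu_k\to0$ and at least one accumulation point is stationary for $\theta$.*

*Proof.* Suppose $\inf\|g_k\|>0$. Then $P_k\ge c\min\{\Delta_k,1\}$ for some $c>0$. By (4.1) and Lemma 4.1, only finitely many successful iterations have $\Delta_k\ge1$, so the radii are bounded. Theorem 4.1 and Lemma 2.1 then contradict $\inf\|g_k\|>0$.

Hence $\nabla\theta_{\mu_*}(x^*)=0$ at some accumulation point $x^*$. The last paragraph of the preceding proof gives $\mu_*=0$. □

## 5. Local Convergence

In the next two lemmas, $x^*$ is a regular accumulation point, and either (B) holds or $\{x^k\}$ is bounded. Write $e^k=x^k-x^*$, and let $C$ be as in Lemma 2.2.

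**Lemma 5.1.** *We have $\Phi(x^*)=0$, $x^k\to x^*$ and $\mu_k=O(\|e^k\|^2)$.*

*Proof.* By Theorem 4.1 or Corollary 4.1, $\mu_k\to0$. For large $k$ with $x^k$ near $x^*$, Lemmas 2.2(i) and 3.1 give

$$\|d^k\|\le\|s^k\|\le CW_k,\qquad W_k\le C\|g_k\|+\kappa\mu_k.$$

The first estimate shows that (B) holds in either case. So $g_k\to\nabla\theta(x^*)=0$ along a subsequence converging to $x^*$. The second estimate and monotonicity then give $W_k\downarrow0$. In particular, $\Phi(x^k)\to0$ and $\Phi(x^*)=0$.

For large $k$ with $x^k$ in a small fixed ball about $x^*$, Lemma 2.2(ii) yields

$$\|e^{k+1}\|\le\|e^k\|+\|d^k\|\le3CW_k.$$

The iterates therefore eventually remain in this ball and converge to $x^*$.

Since $\Phi(x^k)\to0$, test (3.4) is passed at least once. From then on $\mu_k\le\beta_k^2/2$. Also $\eta\beta_k\le\|\Phi(x^k)\|$, whether the test at iteration $k-1$ was passed or not. As $\Phi$ is locally Lipschitz,

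$$\mu_k\le\frac{\|\Phi(x^k)\|^2}{2\eta^2}=O(\|e^k\|^2).\qquad\square$$

Note that $e^k\ne0$, because the run does not stop.

**Lemma 5.2.** *We have $e^k+s^k=o(\|e^k\|)$, and $e^k+s^k=O(\|e^k\|^\omega)$ if $JF$ is locally Lipschitz. Along any subsequence on which $e^k+d^k=o(\|e^k\|)$, we have $r_k\to1$.*

*Proof.* For the first claims, multiply (2.5) by $J_k^{-1}$ and use Lemma 5.1. They imply $\|\Phi_{\mu_k}(x^k)\|\ge\|s^k\|/C\ge\|e^k\|/(2C)$ for large $k$. Along the given subsequence, both

$$\Phi_{\mu_k}(x^k+d^k)=O(\|e^k+d^k\|+\mu_k)\quad\text{and}\quad\Phi_{\mu_k}(x^k)+J_kd^k=J_k(d^k-s^k)$$

are $o(\|e^k\|)$. So $r_k\to1$ by (3.1). □

**Theorem 5.1.** *Let $x^*$ be a regular accumulation point of $\{x^k\}$. Assume that (B) holds or that $\{x^k\}$ is bounded.*

(i) *The point $x^*$ solves NCP($F$), and the whole sequence converges to it.*

(ii) *The convergence is Q-superlinear if and only if $\Delta_k\not\to0$.*

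(iii) *If $\Delta_k\not\to0$, then every late iteration is successful and $x^{k+1}=x^k+s^k$. If in addition $JF$ is locally Lipschitz, then $\|e^{k+1}\|=O(\|e^k\|^{\min\{p,2\}})$.*

*Proof.* Part (i) is contained in Lemma 5.1.

Suppose that $\Delta_k\ge\delta>0$ infinitely often. Since $s^k\to0$, at every sufficiently late such index we have $d^k=s^k$. The iteration is then successful by Lemma 5.2, so $\Delta_{k+1}\ge\delta$ by (3.7). By induction this happens at all late iterations. Thus $e^{k+1}=e^k+s^k$, and Lemma 5.2 gives both rates.

Conversely, suppose that $e^k+t_kd^k=o(\|e^k\|)$. Since $\|d^k\|\le\|s^k\|=(1+o(1))\|e^k\|$, we get $t_k\to1$, and hence $e^k+d^k=o(\|e^k\|)$. By Lemma 5.2 and (3.7), the radii are eventually nondecreasing. □

Convergent sequences are bounded, so Theorem 5.1 covers every run for which the conclusion of [11, Theorem 5.1] is true.

**Corollary 5.1.** *For the safeguarded variant, every accumulation point is stationary for $\theta$. If one of them is regular, it solves NCP($F$) and the whole sequence converges to it Q-superlinearly, eventually with unit steps. If also $JF$ is locally Lipschitz, the Q-order is at least $\min\{p,2\}$.*

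*Proof.* We have $\|d^k\|\le\Delta_{\max}$ and $\Delta_k\ge\Delta_{\min}>0$, so Theorems 4.1 and 5.1 apply. □

The lower safeguard can be replaced by a condition on the parameters. The values used in [11, Section 6] satisfy it.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, let the unmodified algorithm be run with $\Delta_{\min}>0$, $\eta_1\le\sigma$ and $\lambda+\alpha_1\le1$. Then $\Delta_k\not\to0$, so the convergence is Q-superlinear.*

*Proof.* Suppose $\Delta_k\to0$. Then all late iterations are unsuccessful, so $\Delta_{k+1}=\alpha_1\Delta_k$. Lemmas 3.1 and 5.2 force $\|s^k\|>\Delta_k$. Moreover $r_kP_k<\eta_1P_k\le-\sigma g_k^Td^k$, so $t_k\le\lambda\le1-\alpha_1$. Therefore

$$\|e^k\|\le(1-\alpha_1)\sum_{j\ge k}\Delta_j=\Delta_k<\|s^k\|=(1+o(1))\|e^k\|.$$

Any limit point $(u,v,t)$ of $(e^k/\Delta_k,\ d^k/\Delta_k,\ t_k)$ thus satisfies

$$\|u\|=1,\qquad\|v\|\le1,\qquad 0\le t\le1-\alpha_1,\qquad\|u+tv\|=\alpha_1.$$

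This forces $v=-u$. By Lemma 5.2, $r_k\to1$ along a subsequence, a contradiction. □

## 6. Counterexamples

The examples concern the unmodified Algorithms 3.1 and 3.2. They justify the corrections and are not used in the proofs above.

The first two have $p=2$ and use the following identity to prescribe $\Phi_\mu$. If $t+a>0$, then

$$\psi\big(a,f(t,a,\mu^2),\mu\big)=t,\qquad\text{where}\quad f(t,a,m)=\frac{m-t^2-2ta}{2(t+a)}. \tag{6.1}$$

Indeed, $t+a+f>0$ and $(t+a+f)^2=a^2+f^2+\mu^2$.

**Example 6.1** (A regular accumulation point that is not stationary). Take $n=3$ and

$$\mu=\tfrac1{100},\quad\lambda=\alpha_1=\eta=\tfrac12,\quad\sigma=\tfrac1{10},\quad\alpha_2=8,\quad\tau=\Delta_{\min}=1,\quad\Delta_0=64.$$

We construct a $C^\infty$ map $G$ with $G_i(x)+x_i>0$ and set $F_i(x)=f(G_i(x),x_i,\mu^2)$. Then $F$ is $C^\infty$ and $\Phi_\mu=G$.

*The points.* Start from $G(x)=(1-x_1,\ 1-x_2,\ 1+x_3^2)$. For $j\ge3$ and $\delta=2^{-j}$, put

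$$a^j=(-\delta,\,1,\,-\delta^2),\qquad v^j=\Big(1+\delta,\ 0,\ \frac{1+\delta^4}{2\delta^2}\Big),\qquad b^j=a^j+\delta v^j.$$

The vector $v^j$ is the Newton step for $G$ at $a^j$. We have

$$\|v^j\|\le4^j,\qquad 3<\|a^{j+1}-b^j\|\le2^j,$$

$$1<\theta_\mu(a^j)<\tfrac54,\qquad\theta_\mu(a^j)-\theta_\mu(a^{j+1})\ge\delta/2.$$

The trial points $a^j+2^{-i}v^j$, $0\le i\le j$, have third coordinate greater than $2^{j-1}-1\ge3$, so they have no finite accumulation point. For $i<j$, their first coordinate $(2^j+1-2^i)/2^{i+j}$ is either $1$ or has an odd numerator greater than $1$. These points therefore differ from every $b^l$, whose first coordinate is $4^{-l}$.

*The modification at $b^j$.* For large $M$, prescribe

$$G(b^j)=(1/M,\ 1/M,\ y),\qquad JG(b^j)=\operatorname{diag}(M,\varepsilon,0)\,Q^T.$$

Here $Q$ is orthogonal, and $y>0$ makes $\theta_\mu(b^j)$ the mean of $\theta_\mu(a^j)$ and $\theta_\mu(a^{j+1})$. The gradient is $Q(1,\varepsilon/M,0)^T$. The Jacobian is singular, and the admissible initial shift $\ell=\varepsilon^2$ gives

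$$d=-Q\Big(\frac1{M^2+\varepsilon^2},\ \frac1{2\varepsilon M},\ 0\Big)^T.$$

Choose $\varepsilon\in(0,1)$ by the intermediate value theorem, and then $Q$, so that $d=a^{j+1}-b^j$. The predicted reduction is at most $1/M^2$.

We take $M$ so large that $1/M^2\le\delta/4$ and $\nabla\theta(b^j)\ne0$. To see that the latter is possible, note that $b^j$ has positive coordinates, and let $M\to\infty$. By (6.1) and (2.3), $F(b^j)$ converges, $\nabla F_2$ and $\nabla F_3$ stay bounded at $b^j$, and $\|\nabla F_1(b^j)\|\to\infty$. The value $\Phi_1(b^j)$ has a negative limit, since $G_1(b^j)\to0$ and $\psi$ increases strictly with $\mu\ge0$. The coefficient of $\nabla F_1$ in $\nabla\Phi_1$ also has a negative limit. Hence $\|\nabla\theta(b^j)\|\to\infty$.

Using bump functions, blend $G$ with the affine maps having these data, in small disjoint balls about the $b^j$. Choose the balls inside $\{x_3>2\}$, free of other trial points, and small enough to preserve $G_i+x_i>0$.

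*The run.* Take $x^0=a^3$ and $\alpha=2\kappa\mu/\|\Phi(x^0)\|\in(0,1)$, so that $\mu_0=\mu$. At all $a^j$ and $b^j$ we have $1.3<\|\Phi\|<1.7$ by (2.2), and $\|\nabla\theta_\mu\|\ge1$. The right side of (3.4) is $\beta_0/2$. Both tests in Step 4 therefore fail, and $\mu_k=\mu$ throughout.

Suppose the iterate is $a^j$ and the radius is $4^j$. The trial step is $v^j$. At the trial points with $i<j$ we have $\theta_\mu\ge50$, so the iteration is unsuccessful and these points are rejected. The point $b^j$ is accepted, because its decrease is at least $\delta/4>2\sigma\delta\,\theta_\mu(a^j)$.

The radius is now $4^j/2$, and the next step reaches $a^{j+1}$ with ratio at least $1$. The radius becomes $4^{j+1}$. Thus the run is $a^3,b^3,a^4,b^4,\dots$, and it accumulates at $x^*=(0,1,0)$.

Near $x^*$ and the $a^j$, each $F_i$ depends only on $x_i$, and $F_1=(\mu^2+x_1^2-1)/2$. For $-\frac18\le x_1\le0$ this gives $\Phi_1>0$ and $\partial_1\Phi_1\le-1+2|x_1|<0$. So the algorithm never stops, and $\nabla\theta(x^*)\ne0$. Finally, $\Phi$ is smooth near $x^*$, and $J\Phi(x^*)$ is diagonal with entries $-1$, a negative number, and $\mu^2$. Hence $x^*$ is regular. This refutes both Theorem 4.1 and Theorem 5.1 of [11] as printed.

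**Example 6.2** (Linear convergence to a regular solution). Take $n=2$ and

$$\eta_1=0.9,\quad\alpha_1=\tfrac25,\quad\eta=\tfrac12,\quad\Delta_{\min}=1,\quad\Delta_0=\sqrt{13},\quad\gamma=\tfrac{9\sqrt{13}}{25}>1.$$

With $x^*=(10,0)$ and $e=x-x^*$, define

$$a=e_2,\qquad b=\frac{3e_1-4e_2}5,\qquad G(x)=\Big(\frac{a-b}3,\ \phi(a,b)\Big),\qquad S=\frac15\begin{pmatrix}4&3\\3&-4\end{pmatrix}.$$

The reflection $S$ exchanges $a$ and $b$. The iterates will be

$$x^k=x^*+(2/5)^kS^k(-4,-3)^T. \tag{6.2}$$

*The steps for $G$.* First use $G$ in place of $\Phi_{\mu_k}$. At $x^0$,

$$G=\begin{pmatrix}-1\\6\end{pmatrix},\quad JG=\frac15\begin{pmatrix}-1&3\\-3&-6\end{pmatrix},\quad B=\frac15\begin{pmatrix}2&3\\3&9\end{pmatrix},\quad g=-\frac15\begin{pmatrix}17\\39\end{pmatrix}.$$

The Newton step $s=(4,3)^T$ is too long, and $s^TB^{-1}s=50$. One increase in Algorithm 3.2 gives $\ell=2/5$ and $d^0=(2,3)^T$. Since $\|d^0\|=\Delta_0$, this is also the exact solution of the trust region subproblem.

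The actual reduction is $777/50$, while $P_0=885/50$ and $-g^Td^0=1510/50$. Hence $r_0<0.9$, and (3.2) holds strictly at $t=1$. The next point is $x^1$, and the radius shrinks by the factor $2/5$. By homogeneity and symmetry, each later step is a scaled and reflected copy of the preceding one.

*The choice of $F$.* We have $G_1+x_1>0$ for $\|e\|<10$, and $G_2+x_2>0$ at each $x^k$. Choose disjoint closed discs about the $x^k$, inside $\|e\|<6$, on which $G_2+x_2>0$. Let $\chi_k$ be a smooth bump function supported in the $k$-th disc and equal to $1$ near $x^k$. Put

$$m=\sum_k\mu_k^2\chi_k,\qquad F_1=f(G_1,x_1,m),\qquad F_2=b+\frac m{2(G_2+x_2)}.$$

The last fraction is taken to be zero off the discs, and $F_1$ is cut off smoothly between $\|e\|=6$ and $\|e\|=7$. On the discs $F_2=f(G_2,x_2,m)$, so (6.1) gives $\Phi_{\mu_k}=G$ near $x^k$.

Choose $\mu_0>0$ small and put $\alpha=2\kappa\mu_0/\|\Phi(x^0)\|$. Then choose $\mu_1,\mu_2,\dots$ successively. Sufficiently small choices ensure the following.

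- For $k\ge1$, the $k$-th contribution to $F$ has $C^k$-norm at most $2^{-k}$. Then $F$ is $C^\infty$, and $F(x^*)$ and $JF(x^*)$ are the same as for $m=0$.
- We have $\mu_k\le c(2/5)^k$ with $c$ small. By (2.2), the strict inequalities above persist. Test (3.4) is always passed, because $2/5<\eta$.
- We have $\nabla\theta(x^k)\ne0$, since this vector tends to $g_k\neq0$ as $\mu_k\downarrow0$.
- Bound (3.5) holds, since its right side stays away from zero as $\mu_{k+1}\downarrow0$. For $\hat\xi$ this follows from [11, (2.9)]: $F$ and $JF$ stay bounded at $x^{k+1}$, while $\beta_{k+1}$ and both pairs $(x_i,F_i)$ stay away from zero.

Thus (6.2) is a run of the algorithm. By (2.4), every matrix in $\partial_C\Phi(x^*)$ has rows $(\nabla a-\nabla b)/3$ and $(\xi-1)\nabla a+(\zeta-1)\nabla b$ with $\xi^2+\zeta^2\le1$. These are independent because $\xi+\zeta\ne2$. So $x^*$ is a regular solution, yet $\|e^{k+1}\|=\frac25\|e^k\|$ for all $k$.

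**Example 6.3** (Order exactly $p$). Let $1<p<2$, $n=1$, $F\equiv1$ and $\alpha=p-1$. The solution $x^*=0$ is regular, and

$$\Phi_\mu(x)=(1+|x|^p+\mu^p)^{1/p}-1-x.$$

As $x\to0$ with $0\le\mu\le\alpha|x|$, we have $\Phi_\mu(x)=-x+O(|x|^p)$ and $\Phi_\mu'(x)\to-1$. The Newton point is

$$x^+=\frac{x\Phi_\mu'(x)-\Phi_\mu(x)}{\Phi_\mu'(x)}=-\frac{(p-1)|x|^p-\mu^p}{p}+o(|x|^p).$$

Since $\alpha^p<p-1$, the quotient $|x^+|/|x|^p$ lies between two positive constants for small $x\ne0$.

Start at a sufficiently small $x^0\ne0$, so that $\mu_0\le\alpha|x^0|$. The Newton step fits in the trust region, is successful, and passes (3.4). Then (3.5) gives $\mu_1\le\alpha|x^1|$, and the argument repeats. The run is infinite and converges with order exactly $p$. It is therefore not Q-quadratic, although $JF$ is constant.

## 7. Conclusions

The convergence theory of the method rests on one decreasing quantity, a path length argument and one first-order expansion. These give stationarity when the nearby trial steps are bounded, and an exact criterion for superlinear convergence to a regular point. The counterexamples show that the added conditions cannot simply be omitted, and that the order $p$ cannot be improved when $p<2$. Projecting the radius onto a fixed positive interval supplies both conditions.

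## References

[1] X. Chen, L. Qi, D. Sun, Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities, *Math. Comput.*, **67** (1998), 519-540.

[2] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[3] A.R. Conn, N.I.M. Gould, Ph.L. Toint, Trust-Region Methods, SIAM, Philadelphia, 2000.

[4] F. Facchinei, J. Soares, A new merit function for nonlinear complementarity problems and a related algorithm, *SIAM J. Optim.*, **7** (1997), 225-247.

[5] H. Jiang, M. Fukushima, L. Qi, D. Sun, A trust region method for solving generalized complementarity problems, *SIAM J. Optim.*, **8** (1998), 140-157.

[6] C. Kanzow, H. Pieper, Jacobian smoothing methods for nonlinear complementarity problems, *SIAM J. Optim.*, **9** (1999), 342-373.

[7] J. Nocedal, Y. Yuan, Combining trust region and line search techniques, in: Y. Yuan (Ed.), Advances in Nonlinear Programming, Kluwer, 1998, 153-175.

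[8] L. Qi, D. Sun, G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, *Math. Program.*, **87** (2000), 1-35.

[9] L. Qi, J. Sun, A nonsmooth version of Newton's method, *Math. Program.*, **58** (1993), 353-367.

[10] J. Rieussec, F. Bastin, Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity, arXiv:2606.30202, 2026.

[11] X. Wang, C. Ma, M. Li, A smoothing trust region method for NCPs based on the smoothing generalized Fischer-Burmeister function, *J. Comput. Math.*, **29** (2011), 261-286.

[12] Y.-F. Yang, L. Qi, Smoothing trust region methods for nonlinear complementarity problems with $P_0$-functions, *Ann. Oper. Res.*, **133** (2005), 99-117.
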